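# Finite Length of Truncated Newton and Other Gradient-Related Iterations with Nonmonotone Line Search under Local Quasiconvexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theorem of Grippo, Lampariello, and Lucidi ensures convergence of the whole sequence of iterates when there are finitely many stationary points. Later work replaced this hypothesis with the Kurdyka–Łojasiewicz (KL) inequality, which can fail even for smooth convex functions. We consider functions on $R^n$ that are bounded below and have a Lipschitz gradient, arbitrary gradient-related directions, and a nonmonotone line search with bounded memory. We prove that the iterates converge, along a path of finite length, if one limit point satisfies a local condition that is implied both by the KL inequality and by quasiconvexity. In particular, the truncated Newton method of those authors converges on every $C^2$ quasiconvex function with a compact initial level set. The proof rests on a length estimate for polygonal paths that holds for every angle constant in every finite dimension.

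**Key Words.** Unconstrained optimization, truncated Newton methods, nonmonotone line search, quasiconvex functions, self-contracted curves.

## 1. Introduction

We consider the problem
$$\min f(x),\qquad x\in R^n,$$
where $f$ has a continuous gradient $g$, and the iteration
$$x_{k+1}=x_k+\alpha_kd_k. \tag{1}$$
We write $f_k=f(x_k)$, $g_k=g(x_k)$, and $\Omega_0=\{x:f(x)\le f_0\}$. The directions are called *gradient related* if, for some $c_1,c_2>0$,
$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|. \tag{2}$$

For $f\in C^2$ and $\Omega_0$ compact, Grippo, Lampariello, and Lucidi (Ref. 1) proved that their truncated Newton directions satisfy (2). With the nonmonotone line search of Ref. 2, it follows that limit points are stationary and are not local maxima. The whole sequence is shown to converge if $\Omega_0$ contains finitely many stationary points. Two approaches have since been used to remove this last hypothesis.

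The first relies on the KL inequality. Absil, Mahony, and Andrews (Ref. 3) treated monotone descent methods for analytic functions. Qian, Tao, Pan, and Qi (Ref. 4) treated the nonmonotone rule for KL functions, including nonsmooth ones; see also Refs. 5–6. This approach allows general directions, but it does not cover all smooth convex functions (Ref. 7).

The second relies on convexity or quasiconvexity, through quasi-Fejér monotonicity. It applies to steepest descent (Ref. 8), and to scaled gradient directions whose metric is monotone up to summable variations (Refs. 9–10). Conditions (2) give no such control, since the implicit metric may change by a fixed amount at every step. Nor is convergence automatic for convex functions: Bolte and Pauwels (Ref. 11) showed that it can fail for Newton's flow and for steepest descent with exact line search.

We show that, for quasiconvex functions with a Lipschitz gradient and a minimizer, conditions (2) and the nonmonotone line search suffice. To our knowledge, this is new even for convex functions and the monotone Armijo rule. Our main result, Theorem 2.2, is local. It also covers functions that become quasiconvex after a change of variables, and it contains the finite case of Ref. 1 and the KL case for the smooth iteration (1)–(2).

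The principal tool, Theorem 2.1, is related to the theory of self-contracted curves. Manselli and Pucci (Ref. 12) bounded the length of steepest descent curves of quasiconvex functions. Their result was extended to self-contracted curves in Euclidean space (Ref. 13) and in any fixed finite-dimensional norm (Ref. 14). The closest work is that of Daniilidis, Deville, and Durand-Cartagena (Ref. 15), who relax self-contractedness by a parameter $\lambda<1$. They obtain finite length for $\lambda<1/n$, and for every $\lambda$ in the plane, but show that their cone condition allows infinite length in $R^3$. We measure the angle against the convex hull of the remaining path, and this removes the restrictions on both the angle and the dimension. Charging length to a set of supporting directions is an idea of Refs. 12–13, and an induction on the dimension also appears in Ref. 14.

Section 2 contains the convergence results. Section 3 gives examples that show the role of the hypotheses.

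## 2. Convergence Results

The stepsize is computed by the rule of Refs. 1–2.

**Nonmonotone Line Search Algorithm (NL)**

*Data.* $\gamma,\sigma\in(0,1)$, an integer $M\ge0$, and an integer $m(k)$ with $0\le m(k)\le\min[k,M]$.

*Step 1.* Set $\alpha=1$.

*Step 2.* If $f(x_k+\alpha d_k)\le\max_{0\le j\le m(k)}f_{k-j}+\gamma\alpha g_k^Td_k$, set $\alpha_k=\alpha$ and stop.

*Step 3.* Replace $\alpha$ with $\sigma\alpha$ and go to Step 2.

If $g_k=0$, then $d_k=0$ and the sequence is constant from that index on.

**Assumption 2.1.** The sequence $\{f_k\}$ is bounded below, and there is $L>0$ such that, for all $k$,
$$\|g(y)-g_k\|\le L\|y-x_k\|\qquad\text{whenever }\|y-x_k\|\le c_2\|g_k\|.$$

This holds if $f\in C^2$ and $\{x_k\}$ is bounded, hence in the setting of Ref. 1. It also holds if $f$ is bounded below and $g$ is Lipschitz continuous.

**Definition 2.1.** A point $x^*$ is *regular* if, for every $\kappa>0$, there are an open ball $U$ centered at $x^*$ and a function $\varphi$ with the following properties. The function $\varphi$ is continuous, concave, and nondecreasing on $[0,\infty)$, is differentiable on $(0,\infty)$, and vanishes at $0$. Each $x\in U$ with $f(x)>f(x^*)$ and $g(x)\ne0$ satisfies at least one of the conditions
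$$\varphi'(f(x)-f(x^*))\,\|g(x)\|\ge1, \tag{3}$$
$$g(x)^T(y-x)\le\kappa\|g(x)\|\,\|y-x\|\quad\text{for all }y\in U\text{ with }f(y)<f(x). \tag{4}$$

The KL property requires (3) at all these points, so it implies regularity. The next proposition gives a second source of regular points.

**Proposition 2.1.** Suppose that $f=\psi\circ\Phi$ near $x^*$, where $\Phi$ is a $C^1$ map whose Jacobian $J(x^*)$ has full row rank, and $\psi$ is $C^1$ and quasiconvex on a ball around $\Phi(x^*)$. Then $x^*$ is regular. In particular, $x^*$ is regular if $f$ is quasiconvex near $x^*$.

**Proof.** Let $w=\nabla\psi(\Phi(x))$, so that $g(x)=J(x)^Tw$. Near $x^*$, we have $\|g(x)\|\ge\mu\|w\|$ for some $\mu>0$. If $f(y)<f(x)$, quasiconvexity gives $w^T(\Phi(y)-\Phi(x))\le0$. Therefore
$$g(x)^T(y-x)\le\mu^{-1}\|g(x)\|\,\|\Phi(y)-\Phi(x)-J(x)(y-x)\|.$$
Since $J$ is continuous, (4) holds on a sufficiently small ball. We may take $\varphi=0$. □

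We now turn to the length estimate. Let $c\in(0,1]$. A *$c$-chain* in a Euclidean space consists of points $y_1,\dots,y_{N+1}$, unit vectors $\nu_1,\dots,\nu_N$ (the normals), and numbers $l_1,\dots,l_N\ge0$ (the lengths), with $N\ge1$, such that
$$\nu_t^T(y_t-y_s)\ge c\,l_t,\qquad 1\le t<s\le N+1, \tag{5}$$
$$\|y_t-y_{t+1}\|\le l_t,\qquad 1\le t<N. \tag{6}$$
The last step is exempt from (6). This will allow us to choose a minimizer or a limit point as $y_{N+1}$.

**Theorem 2.1.** For every $c\in(0,1]$ and every integer $r\ge0$, there are $\delta_r>0$ and $C_r\ge0$, depending only on $r$ and $c$, with the following property. If all normals of a $c$-chain lie within distance $\delta_r$ of an $r$-dimensional subspace $V$, then
$$\sum_{t=1}^Nl_t\le C_r\max_{1\le t\le N}\nu_t^T(y_1-y_{N+1}). \tag{7}$$
In particular, every $c$-chain in $R^n$ satisfies $\sum_tl_t\le C_n\|y_1-y_{N+1}\|$.

**Proof.** We use induction on $r$. For $r=0$, take $\delta_0=1/2$ and $C_0=0$; no chain satisfies the hypothesis. For $r\ge1$, define
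$$B=C_{r-1}+2,\qquad \rho=\frac{\delta_{r-1}}{4r},\qquad \beta=(1+2B/\rho)^r,\qquad Q=(1+B/c)^{\beta+1},$$
$$\delta_r=\min[\delta_{r-1}/2,\ 1/(4Q)],\qquad C_r=2Q.$$

Consider a chain satisfying the hypothesis. Let $\Lambda=\sum_t l_t$, and let $p$ be the maximum in (7). By (5), $p\ge0$. Let $P$ be the orthogonal projector onto $V$. By the usual volume argument, the ball of radius $B$ in $V$ has a $\rho$-net $F$ with at most $\beta$ points.

Call a set of indices *thin* if its normals all lie within distance $\delta_{r-1}$ of one subspace of dimension $r-1$. The empty set is thin. Let $i_0\le N+1$ be the least index such that $\{i_0,\dots,N\}$ is thin. In the first three parts of the proof, we replace each $\nu_i$, $i<i_0$, with a vector that still satisfies (5) and whose projection belongs to $F$.

Fix $i<i_0$. Let $q\le N$ be the least index such that $\{i,\dots,q\}$ is not thin, and put
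$$D_s=\sum_{t=i}^{\min[s,q]-1}l_t,\qquad i<s\le N+1.$$

*Part 1.* We show that some convex combination $u$ of the normals satisfies
$$C_{r-1}\,u^T(y_i-y_s)\ge D_s,\qquad i<s\le N+1. \tag{8}$$
If $q=i$, then $D_s=0$ and we take $u=\nu_i$. Otherwise, let $\lambda_{i+1},\dots,\lambda_{N+1}$ be arbitrary nonnegative weights with sum one, and set
$$w_t=\sum_{s>t}\lambda_s,\qquad y'_t=\sum_{s>t}\lambda_s(y_t-y_s),\qquad i\le t\le N+1.$$
Then $y'_{N+1}=0$ and, for $t<j$,
$$y'_t-y'_j=\sum_{s>t}\lambda_s\,(y_t-y_{\min[s,j]}).$$
It follows that
$$\nu_t^T(y'_t-y'_j)\ge c\,w_tl_t,\qquad y'_t-y'_{t+1}=w_t(y_t-y_{t+1}).$$
Thus $y'_i,\dots,y'_{q-1},y'_{N+1}$ is a $c$-chain, with normals $\nu_t$ and lengths $w_tl_t$. The set $\{i,\dots,q-1\}$ is thin, so the induction hypothesis gives
$$\sum_s\lambda_sD_s=\sum_{t=i}^{q-1}w_tl_t\le C_{r-1}\max_{i\le t<q}\sum_s\lambda_s\,\nu_t^T(y_i-y_s).$$
This holds for every choice of weights. The minimax theorem, applied to the matrix with entries $C_{r-1}\nu_t^T(y_i-y_s)-D_s$, yields (8).

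*Part 2.* Let $i\le j\le q$ and $s>i$. Using (5) if $s>j$, and then (6), we obtain
$$\nu_j^T(y_i-y_s)\ge\nu_j^T(y_i-y_{\min[s,j]})\ge-D_s. \tag{9}$$
Let $K$ be the convex hull of $0,\nu_i,\dots,\nu_q$. By (5), (8), and (9), every $v\in\nu_i+C_{r-1}u+K$ satisfies
$$v^T(y_i-y_s)\ge c\,l_i,\qquad i<s\le N+1. \tag{10}$$
Each such $v$ is a nonnegative combination of normals with total weight at most $B$. Hence
$$\|v\|\le B,\qquad \|v-Pv\|\le B\delta_r,\qquad v^T(y_1-y_{N+1})\le Bp. \tag{11}$$

*Part 3.* Let $e\in V$ be a unit vector. If $|e^T\nu_j|\le\delta_{r-1}/2$ for all $i\le j\le q$, these normals lie within distance $\delta_r+\delta_{r-1}/2\le\delta_{r-1}$ of $V\cap e^\perp$. This contradicts the choice of $q$. Since $0\in K$, the set $PK$ therefore has width at least $\delta_{r-1}/2$ in every direction of $V$.

By John's theorem (Ref. 16), a convex body of dimension $r$ contains an ellipsoid whose dilation by the factor $r$ about its center contains the body. The shortest semiaxis of this ellipsoid for $PK$ is at least $\delta_{r-1}/(4r)=\rho$. Thus $P(\nu_i+C_{r-1}u+K)$ contains a closed ball of $V$ of radius $\rho$. By (11), its center has norm at most $B$, so the ball contains a point of $F$. We can therefore choose $v_i$ satisfying (10) and (11), with $Pv_i\in F$.

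*Part 4.* Divide the indices $i<i_0$ into classes according to the value of $Pv_i$. Let $I=\{t_1<\dots<t_h\}$ be a class, and write $v=v_{t_h}$. By (11), $\|v_{t_j}-v\|\le2B\delta_r$. Thus (10) gives
$$c\,l_{t_j}\le v^T(y_{t_j}-y_{t_{j+1}})+2B\delta_r\|y_{t_j}-y_{t_{j+1}}\|,\qquad j<h,$$
$$c\,l_{t_h}\le v^T(y_{t_h}-y_{N+1}).$$
By (6), the right-hand sides add up to at most $v^T(y_{t_1}-y_{N+1})+2B\delta_r\Lambda$. Using (6) and (11) again, we find
$$\sum_{t\in I}l_t\le\frac Bc\Big(p+2\delta_r\Lambda+\sum_{t<\min I}l_t\Big). \tag{12}$$
If $i_0\le N$, regard $\{i_0,\dots,N\}$ as one more class. It also satisfies (12), by (6) and the induction hypothesis for the chain $y_{i_0},\dots,y_{N+1}$.

Order the classes by their least elements. Let $S_j$ be the total length of the first $j$ classes, and let $p'=p+2\delta_r\Lambda$. Every index preceding the least element of the $j$th class belongs to an earlier class. Hence (12) gives
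$$p'+S_j\le(1+B/c)(p'+S_{j-1}),\qquad S_0=0.$$
There are at most $\beta+1$ classes, so $\Lambda\le Qp'\le Qp+\Lambda/2$. This proves (7). The last assertion follows by taking $V=R^n$. □

The constants do not depend on the dimension of the space containing $V$. We use this fact to allow errors in (5).

**Lemma 2.1.** For every $n$ and $c\in(0,1]$, there are $\kappa\in(0,1/6]$ and $C>0$ with the following property. Let $y_1,\dots,y_{N+1}\in R^n$ and $l_1,\dots,l_N\ge0$ satisfy (6). Let $\|\nu_t\|\le1$ and $\varphi_1\ge\dots\ge\varphi_{N+1}=0$, and suppose that
$$\nu_t^T(y_t-y_s)+\kappa\|y_t-y_s\|+\varphi_t-\varphi_s\ge c\,l_t,\qquad 1\le t<s\le N+1. \tag{13}$$
Then $\sum_tl_t\le C(\|y_1-y_{N+1}\|+\varphi_1)$.

**Proof.** Take $C=C_{n+1}$ and $\delta_{n+1}$ from Theorem 2.1 for the constant $c/6$, and let $\kappa=\min[1/6,\delta_{n+1},1/C]$. Write $\Lambda=\sum_tl_t$ and $R=\|y_1-y_{N+1}\|$. Define
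$$\omega_{N+1}=0,\qquad \omega_t=\|y_N-y_{N+1}\|+\sum_{j=t}^{N-1}l_j\quad(t\le N).$$
Then $\|y_t-y_s\|\le\omega_t-\omega_s$ for $t<s$, and $\omega_1\le R+2\Lambda$. In $R^{n+2}$, set
$$Y_t=(y_t,\varphi_t,\omega_t),\qquad \tilde\nu_t=(\nu_t,2,\kappa),\qquad \tilde l_t=2l_t+\varphi_t-\varphi_{t+1}.$$
We have $\|Y_t-Y_{t+1}\|\le\tilde l_t$ for $t<N$, and $2\le\|\tilde\nu_t\|\le3$. By (13),
$$\tilde\nu_t^T(Y_t-Y_s)\ge c\,l_t+\varphi_t-\varphi_{t+1}\ge(c/2)\tilde l_t,\qquad t<s.$$
After normalizing $\tilde\nu_t$, we obtain a $(c/6)$-chain whose normals lie within distance $\kappa$ of $R^{n+1}\times\{0\}$. Therefore (7) gives
$$2\Lambda\le\tfrac C2\,[R+2\varphi_1+\kappa(R+2\Lambda)]\le C(R+\varphi_1)+\Lambda.\qquad\square$$

The next lemma extracts a monotone subsequence that controls the whole path. It combines the maxima over windows used in Ref. 2 with the bound on gradient growth used by Dai (Ref. 17).

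**Lemma 2.2.** Let $\{x_k\}$ be generated by (1), (2), and Algorithm NL, and let Assumption 2.1 hold. Then $x_k\in\Omega_0$, $g_k\to0$, and there is a number $f^*\ge\inf f$ such that $f=f^*$ at every limit point. If no $g_k$ vanishes, no limit point is a local maximum.

Moreover, there are $a,A>0$, depending only on $M,L,c_1,c_2,\gamma,\sigma$, and a subsequence $y_1,y_2,\dots$ of the iterates, possibly finite or empty, such that:

(i) $g(y_t)\ne0$, and both $f^*$ and $f(y_s)$, $s>t$, are at most $f(y_t)-a\|g(y_t)\|^2$;

(ii) the sum of $\|g_k\|$ over the iterates preceding $y_1$ is at most $A\|g_0\|$, and the sum from $y_t$ up to, but excluding, $y_{t+1}$ is at most $A\|g(y_t)\|$.

In (ii), a sum extends to infinity if the term that would end it does not exist.

**Proof.** By (2) and Assumption 2.1, every $\alpha\le\min[1,2(1-\gamma)c_1/(Lc_2^2)]$ passes the test at Step 2. Hence
$$f_{k+1}\le\max_{0\le j\le\min[k,M]}f_{k-j}-a_0\|g_k\|^2,\qquad \|g_{k+1}\|\le\Gamma\|g_k\|, \tag{14}$$
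where
$$a_0=\gamma c_1\min[1,\,2\sigma(1-\gamma)c_1/(Lc_2^2)],\qquad \Gamma=1+Lc_2.$$
In particular, $f_k\le f_0$, and the maximum of any $M+1$ consecutive values bounds all later values.

Set $k_0=0$, and let $k_{i+1}$ maximize $f_k$ over $k_i+M+1\le k\le k_i+2M+1$. Then $f_k\le f_{k_i}$ for all $k\ge k_i$. Write $z_i=x_{k_i}$, $G_i=\|g(z_i)\|$, and $E=(2M+1)\Gamma^{2M+1}$. Since $k_{i+1}-1-M\ge k_i$, (14) implies
$$f(z_{i+1})\le f(z_i)-a_0\Gamma^{-2}G_{i+1}^2,\qquad G_{i+1}\le EG_i,\qquad \sum_{k_i\le k<k_{i+1}}\|g_k\|\le EG_i. \tag{15}$$
Thus $f(z_i)$ decreases to a finite limit $f^*$, and $g_k\to0$. Since $\|x_{k+1}-x_k\|\le c_2\|g_k\|$, the sequences $\{x_k\}$ and $\{z_i\}$ have the same limit points. If no gradient vanishes, then $f(z_i)>f^*$ for all $i$, so no limit point is a local maximum.

Let $\{y_t\}$ consist of those $z_i$ for which $G_{i+1}>G_i/2$. Then (15) gives (i), with $a=a_0/(4\Gamma^2)$. At every other index, $G_{i+1}\le G_i/2$. The sum of the $G_j$ before the first selected index is therefore at most $2G_0$. Their sum from a selected index $i$ up to, but excluding, the next one is at most $(1+2E)G_i$. This gives (ii), with $A=E(1+2E)$. □

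We can now prove the main result. Assertion (a) is known (Refs. 2 and 17) and is included for completeness.

**Theorem 2.2.** Let $f\in C^1(R^n)$, let $\{x_k\}$ be generated by (1), (2), and Algorithm NL, and let Assumption 2.1 hold. Then:

(a) Every limit point is stationary. If no $g_k$ vanishes, no limit point is a local maximum.

(b) If some limit point $x^*$ is regular, then
$$\sum_k\|g_k\|<\infty,\qquad \sum_k\|x_{k+1}-x_k\|<\infty,\qquad x_k\to x^*.$$

(c) If $\{x_k\}$ is bounded and the nonregular stationary points in $\Omega_0$ form a totally disconnected set (for instance, a finite or countable one), then $\{x_k\}$ converges.

(d) If $f$ is quasiconvex and its set $X^*$ of global minimizers is nonempty, then
$$c_2^{-1}\sum_k\|x_{k+1}-x_k\|\le\sum_k\|g_k\|\le \bar C\operatorname{dist}(x_0,X^*), \tag{16}$$
where $\bar C$ depends only on $n,M,L,c_1,c_2,\gamma,\sigma$. The sequence converges to a stationary point, which is a minimizer if $f$ is convex. The level sets need not be bounded.

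**Proof.** Assertion (a) is contained in Lemma 2.2. With the notation of that lemma, put
$$\tau=\min[a/3,\ 1/(2L),\ c_2],\qquad l_t=c_2A\|g(y_t)\|,\qquad c=\min[1,\ \tau/(6c_2A)].$$
By (ii), all iterates from $y_t$ to $y_{t+1}$ lie within distance $l_t$ of $y_t$, and
$$\sum_k\|g_k\|\le A\|g_0\|+c_2^{-1}\sum_tl_t. \tag{17}$$

Consider the auxiliary points $\hat y_t=y_t-\tau g(y_t)$. On the segment from $y_t$ to $\hat y_t$, the gradient differs from $g(y_t)$ by at most $\|g(y_t)\|/2$. Consequently,
$$0<\|g(\hat y_t)\|\le\tfrac32\|g(y_t)\|,\qquad \frac{g(\hat y_t)^Tg(y_t)}{\|g(\hat y_t)\|}\ge\tfrac13\|g(y_t)\|, \tag{18}$$
$$f(y_t)-\tfrac a2\|g(y_t)\|^2\le f(\hat y_t)\le f(y_t). \tag{19}$$
By (i) and (19), $f(\hat y_t)$ exceeds both $f^*$ and $f(y_s)$, $s>t$, by at least $(a/2)\|g(y_t)\|^2$.

*Proof of (b).* If $\{y_t\}$ is finite, the assertion follows from (17). Otherwise, $x^*$ is a limit point of $\{y_t\}$, because $l_t\to0$. Take $\kappa$ and $C$ from Lemma 2.1, and then $U$ and $\varphi$ from Definition 2.1. Let $2R$ be the radius of $U$, and write $\phi(y)=\varphi(f(y)-f^*)$. After discarding finitely many terms, we may assume that
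$$\|y_1-x^*\|+C\,[\|y_1-x^*\|+\phi(y_1)]<R,\qquad \tau\|g(y_t)\|<R\quad\text{for all }t. \tag{20}$$

Suppose that $y_1,\dots,y_N$ lie within distance $R$ of $x^*$, as is true for $N=1$. Fix $t\le N$, and let $y$ be any of the points $y_{t+1},\dots,y_N,x^*$. We have $\hat y_t\in U$, $f(\hat y_t)>f^*$, and $g(\hat y_t)\neq0$. Hence (3) or (4) holds at $\hat y_t$.

If (3) holds, set $\nu_t=0$. Monotonicity and concavity of $\varphi$, together with (18) and (19), give
$$\phi(y_t)-\phi(y)\ge\varphi'(f(\hat y_t)-f^*)\,[f(\hat y_t)-f(y)]\ge\tfrac a3\|g(y_t)\|\ge c\,l_t.$$

Otherwise, set $\nu_t=g(\hat y_t)/\|g(\hat y_t)\|$. By (4), (18), and $\kappa\le1/6$,
$$\begin{aligned}\nu_t^T(y_t-y)&=\tau\nu_t^Tg(y_t)+\nu_t^T(\hat y_t-y)\\&\ge\tfrac\tau3\|g(y_t)\|-\kappa\,[\|y_t-y\|+\tau\|g(y_t)\|]\\&\ge c\,l_t-\kappa\|y_t-y\|.\end{aligned}$$

In both cases, (13) holds for the points $y_1,\dots,y_N,x^*$ and the corresponding values of $\phi$. Lemma 2.1 gives
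$$\sum_{t=1}^Nl_t\le C\,[\|y_1-x^*\|+\phi(y_1)]. \tag{21}$$
By (20), the next term $y_{N+1}$ of the subsequence also lies within distance $R$ of $x^*$. Hence (21) holds for all $N$, and (17) shows that $\sum_k\|g_k\|<\infty$. The path therefore has finite length, and its limit must be $x^*$.

*Proof of (c).* The limit points of a bounded sequence with $\|x_{k+1}-x_k\|\to0$ form a connected set. Here they are stationary and belong to $\Omega_0$. If one of them is regular, (b) applies. Otherwise, they form a connected subset of a totally disconnected set, hence a single point.

*Proof of (d).* Let $\bar x$ be a point of $X^*$ nearest to $x_0$, and let $\nu_t=g(\hat y_t)/\|g(\hat y_t)\|$. If $y=\bar x$, or $y=y_s$ with $s>t$, then $f(y)<f(\hat y_t)$. Quasiconvexity gives $\nu_t^T(\hat y_t-y)\ge0$, so that, by (18),
$$\nu_t^T(y_t-y)\ge\tfrac\tau3\|g(y_t)\|\ge c\,l_t.$$
Thus $y_1,\dots,y_N,\bar x$ is a $c$-chain whenever $y_N$ exists. Theorem 2.1 and (ii) give
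$$\sum_{t=1}^Nl_t\le C_n\|y_1-\bar x\|\le C_n(\|x_0-\bar x\|+c_2A\|g_0\|).$$
Finally, either $\|x_0-\bar x\|>c_2\|g_0\|$, or Assumption 2.1 applies with $y=\bar x$. In both cases, $\|g_0\|\le\max[L,1/c_2]\,\|x_0-\bar x\|$. Now (17) gives (16), and the limit is stationary by (a). □

We now return to the truncated Newton algorithm with nonmonotone line search (TNNL) of Ref. 1. Theorem 2.2 of that paper shows that, for $f\in C^2$ and $\Omega_0$ compact, its directions satisfy (2) with constants independent of $k$.

**Corollary 2.1.** Let $f\in C^2(R^n)$, let $\Omega_0$ be compact, and run Algorithm TNNL with zero stopping tolerance. Then assertions (a)–(d) of Theorem 2.2 hold. In particular, the iterates converge along a path of finite length if $f$ is quasiconvex near one limit point, possibly after a local $C^1$ diffeomorphism of the variables.

**Proof.** The iterates remain in $\Omega_0$, so Assumption 2.1 holds. Apply Theorem 2.2 and Proposition 2.1. □

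For monotone methods and convex functions, no smoothness is needed. The following is a convex counterpart of the theorem of Ref. 3, under the descent inequality used there.

**Corollary 2.2.** Let $f:R^n\to R$ be convex with $X^*\ne\emptyset$, and let $c\in(0,1]$. Suppose that, for all $k$,
$$f(x_k)-f(x_{k+1})\ge c\,\|g_k\|\,\|x_{k+1}-x_k\|,$$
where $g_k$ is a nonzero subgradient at $x_k$. Then $\sum_k\|x_{k+1}-x_k\|\le C_n\operatorname{dist}(x_0,X^*)$.

**Proof.** If $y$ is a later iterate or a minimizer, then
$$g_k^T(x_k-y)\ge f(x_k)-f(y)\ge c\,\|g_k\|\,\|x_{k+1}-x_k\|.$$
Thus $x_0,\dots,x_N,\bar x$ is a $c$-chain for every $N$ and every $\bar x\in X^*$, with normals $g_k/\|g_k\|$ and lengths $\|x_{k+1}-x_k\|$. Apply Theorem 2.1. □

## 3. Examples

The first problem lies outside the earlier convergence results discussed in Section 1. The other three show that hypotheses of Theorem 2.2 cannot simply be omitted. They use general directions, rather than those of Algorithm TNNL. Throughout, $\gamma\le1/2$, and $\xi_i$ denotes the $i$th component of $x$.

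**Problem 3.1. Curved Valley without the KL Property.** Ref. 7 constructs a convex function $\psi\in C^2(R^2)$ that does not satisfy the KL inequality and whose set of minimizers is compact with nonempty interior. Let
$$f(x)=\psi(\xi_1,\ \xi_2-b\xi_1^2),\qquad b>0.$$
The inner map is a diffeomorphism. Hence $f$ has compact level sets and a continuum of minimizers, and it is not a KL function.

For large $b$, the function is not quasiconvex either. Take two minimizers of $\psi$ whose first components differ by $h\ne0$. The midpoint of their preimages is mapped to their midpoint plus $(0,bh^2/4)$, which is not a minimizer of $\psi$ when $b$ is large.

Every point is regular by Proposition 2.1, and every stationary point of $f$ is a global minimizer. Thus Algorithm TNNL converges to a minimizer from every starting point.

**Problem 3.2. Dependence on the Dimension.** Let
$$f(x)=\tfrac12\sum_{i=1}^{n-1}4^{-i}\xi_i^2,\qquad x_0=[1,\tfrac12,\dots,\tfrac1{n-1},0]^T,\qquad d_k=-g_k+\|g_k\|e_n,$$
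where $e_n$ is the last coordinate vector. We may take $c_1=L=1$ and $c_2=\sqrt2$. The unit step is always accepted, since it reduces $f$ by at least $(7/8)\|g_k\|^2$.

For $i<n$, the $i$th component of $g_k$ is $4^{-i}(1-4^{-i})^k/i$. It is at least $4^{-i}/(2i)$ for $4^{i-1}\le k<2\cdot4^{i-1}$. Hence
$$\sum_k\|g_k\|\ge\frac18\sum_{i=1}^{n-1}\frac1i,\qquad \operatorname{dist}(x_0,X^*)\le\frac\pi{\sqrt6}.$$
The constant in (16) must therefore depend on $n$. In the same construction in $\ell^2\times R$, the last component of $x_k$ tends to infinity. Thus assertion (d) is false in Hilbert space.

**Problem 3.3. Nonregular Minimizers.** This is a variant of the spiral example discussed in Ref. 3. Let $\theta$ be the polar angle in $R^2$, and let $s=1/(\|x\|-1)$. Define
$$f(x)=e^{-s}[1+\sin(s-\theta)]+\chi(\|x\|)\quad\text{for }\|x\|>1,$$
and $f(x)=0$ otherwise. Here $\chi\ge0$ is smooth, vanishes on $[0,2]$, and tends to infinity. Then $f\in C^\infty$, and its level sets are compact.

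On the spiral $x(\theta)=(1+1/\theta)[\cos\theta,\sin\theta]^T$, $\theta>1$, we have
$$f=e^{-\theta},\qquad g=-e^{-\theta}\,[-\sin\theta,\cos\theta]^T/\|x\|.$$
Put $\theta_{k+1}=\theta_k+e^{-\theta_k}$, $x_k=x(\theta_k)$, and $d_k=x_{k+1}-x_k$. As $\theta_k\to\infty$,
$$d_k=-g_k+o(\|g_k\|),\qquad f_{k+1}-f_k=(1+o(1))\,g_k^Td_k.$$
For large $\theta_0$, conditions (2) hold and all unit steps are accepted. Every point of the unit circle is a limit point. Thus regularity in (b) cannot be replaced with global minimality.

**Problem 3.4. Long Directions.** Let $n=1$, $f(x)=\frac12\operatorname{dist}(x,[-1,1])^2$, and $m(k)=1$ for $k\ge1$. With $h_i=2^{-i}$, set
$$x_{2i}=(-1)^i(1+h_i),\qquad x_{2i+1}=(-1)^i(1+h_i^2/4),\qquad d_k=x_{k+1}-x_k.$$
Each $d_k$ is a positive multiple of $-g_k$, and $g_kd_k\le-(3/4)g_k^2$. The even steps satisfy Armijo's condition. At step $k=2i+1$, the reference value is $h_i^2/2$, the new value is $h_i^2/8$, and $\gamma|g_kd_k|\le3h_i^2/8$. All unit steps are therefore accepted, but the sequence does not converge. Thus, for $M\ge1$, the bound on $\|d_k\|$ in (2) cannot be replaced with an angle condition, in contrast with the monotone case of Corollary 2.2.

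## 4. Conclusions

The results can be summarized as follows.

(i) In the convergence theorem of Ref. 1, only nonregular stationary points need to be counted. Points where $f$ has the KL property, or is locally quasiconvex in some $C^1$ coordinates, may form an arbitrary set. No change to the algorithm is required.

(ii) For a quasiconvex function on $R^n$ with a Lipschitz gradient and a minimizer, conditions (2) and Algorithm NL imply finite length. This covers $d_k=-B_k^{-1}g_k$ for any symmetric matrices $B_k$ with eigenvalues in a fixed compact subinterval of $(0,\infty)$, with no relation between successive matrices.

(iii) The estimates do not give a rate for $\|x_k-x^*\|$, and the constant $C_n$ produced by the induction grows extremely fast with $n$. Problem 3.2 shows that some dependence on $n$ is unavoidable. Its correct order is not determined here.
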